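# An Alexandrov theorem in separable Hilbert spaces and second variations in optimal control with state constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We prove that every continuous convex function on a separable Hilbert space has a second order Gâteaux expansion, with a bounded Hessian, on a dense set of points. This answers a question of J.M. Borwein. The result holds in every separable Banach space carrying a bump function with Lipschitz derivative.**

**We apply it to feasible optimal control problems for semilinear evolution systems. The state and end point constraints are arbitrary closed sets, and the control set is a closed bounded subset of a separable Hilbert space. For a dense set of linear perturbations of the cost, there is a unique optimal control, the cost grows quadratically, and the second variation of the constrained problem exists and is a coercive quadratic form on a linear space of tangent directions. No convexity, compactness or constraint qualification is required.**

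## I. INTRODUCTION

Let $\mathbb A$ generate a strongly continuous semigroup on a separable Banach space $X$, and let $I=[0,1]$. A measurable control $u:I\to U$, where $U$ is a closed bounded subset of a separable Hilbert space $Z$, determines the mild solution $x_u$ of
$$\dot x(t)=\mathbb Ax(t)+f(t,x(t),u(t)),\qquad x(0)=x_0. \tag{1}$$
Given closed sets $K,Q\subset X$, denote by $\mathscr U\subset L^2(I,Z)$ the set of controls for which
$$x_u(I)\subset K,\qquad x_u(1)\in Q. \tag{2}$$
For a fixed $\nu\ge0$ and a parameter $c\in L^2(I,Z)$, we study the problem
$$\text{minimize }\ J_c(u)=g_0(x_u(1))+\frac\nu2\|u\|^2-\langle c,u\rangle\ \text{ over } u\in\mathscr U. \tag{3}$$

For the Mayer problem ($\nu=0$, $c=0$) with smooth data, Frankowska, Marchini and Mazzola [13] obtained second order necessary conditions without constraint qualifications. They test optimality along second order tangents, whose existence is a hypothesis: see condition (7) and the requirement $\mathscr W\ne\emptyset$ in [13]. Sufficient conditions are known for many classes of PDEs, see [7], [8], and the abstract no-gap conditions of [9] involve a lower limit of second order difference quotients. This leaves a preliminary question. In infinite dimensions, must a convex set, or the value of a constrained problem, have a second order expansion anywhere?

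In finite dimensions the answer is Alexandrov's theorem [1]: a convex function $V$ satisfies, at almost every $y$,
$$V(y+hd)=V(y)+h\langle V'(y),d\rangle+\frac{h^2}2\langle Hd,d\rangle+o(h^2)\quad\text{for every } d, \tag{4}$$
with a bounded linear operator $H$. The infinite dimensional theory was developed by Borwein and Noll [5]. Borwein [4] asks whether every continuous convex function on a separable Hilbert space satisfies (4) at one point at least, or even on a dense set. To our knowledge the question has remained open.

Two partial results are classical. Points where the first order remainder is $O(\|d\|^2)$ are dense, by Fabian [11], see also [6]. On the other hand, the theorems of Aronszajn [2] and Mignot [18] give (4) almost everywhere when $V'$ is Lipschitz. Applied to the Moreau envelope of a general $V$, they yield a generalized Hessian, which need not be bounded or everywhere defined [5], [16]. A direct measure argument cannot combine these results, since a convex function on $\ell^2$ may be Fréchet differentiable only on an Aronszajn null set [17].

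Our main result, Theorem 3.1, gives (4) on a dense set, together with norm convergence of the difference quotients of subgradients. It also contains a counterpart of Jensen's lemma [15]. We deduce that the second order tangent sets of a convex body are half-spaces at a dense set of boundary points, and that (3) has a coercive second variation for a dense set of $c$. These are existence results: they do not give a second variation at every prescribed minimizer, nor a formula for it in terms of the data.

The proof considers smooth functions touching $V$ from above and nearly minimizes their second derivative, in one direction at a time. If $V$ falls below such a function at second order, a nearby contact point has a smaller second derivative in that direction. The loss in the other directions can be made an arbitrarily small fraction of the gain, and this keeps the limiting Hessian bounded. The iteration of nearly extremal derivatives is an idea of Preiss [20], used there at first order. The improvement step adapts the exponential barrier of Hopf's maximum principle [14].

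## II. PRELIMINARIES

### A. Notation

- $Y$ is a real Banach space, and $B(y,r)$ is a closed ball. *Differentiable* means Fréchet differentiable.
- If $\varphi$ is differentiable at $y$, then
$$R[\varphi](y;d)=\varphi(y+d)-\varphi(y)-\langle\varphi'(y),d\rangle .$$
- For symmetric $T,T'\in\mathbb L(Y,Y^*)$ and $a\in\mathbb R$, we write $T\le T'+a$ if $\langle (T-T')d,d\rangle\le a\|d\|^2$ for all $d$.
- For a convex function $V$, $p\in\partial_\varepsilon V(y)$ means that $V(z)\ge V(y)+\langle p,z-y\rangle-\varepsilon$ for all $z$ in the domain of $V$.
- As in [13], $v\in T^\flat_C(y)$ if $\operatorname{dist}(y+hv,C)=o(h)$, and $w\in T_C^{\flat(2)}(y,v)$ if $\operatorname{dist}(y+hv+h^2w,C)=o(h^2)$, as $h\to0^+$.

A continuous convex function $V$ on an open convex set is locally Lipschitz. We also use the following elementary facts, see [19].

**(F1)** If $V(y+d)\le V(y)+\langle p,d\rangle+C\|d\|^2$ for small $d$, then $V$ is differentiable at $y$ and $V'(y)=p$.

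**(F2)** If $y_n\to y$ and $V$ is differentiable at $y$ and at every $y_n$, then $V'(y_n)\to V'(y)$ in norm.

**(F3)** A convex function with values in $[0,m]$ on $B(0,r+1)$ is $m$-Lipschitz on $B(0,r)$.

### B. Assumptions

The results on convex functions require:

**(S)** $Y$ is separable, and there is a nonzero function on $Y$ with bounded support and Lipschitz derivative.

This holds for separable Hilbert spaces and for separable $L^p$ spaces with $2\le p<\infty$.

For problem (3), in addition to the setting of Section I, we impose conditions **(H)**:

(*i*) $f:I\times X\times Z\to X$ is measurable in $t$ and continuous in $(x,u)$;

(*ii*) for each $r>0$ there is $k_r\in L^1(I)$ such that $f(t,\cdot,u)$ is $k_r(t)$-Lipschitz on $B(0,r)$, for a.e. $t$ and all $u\in U$;

(*iii*) for some $\phi\in L^1(I)$, $\|f(t,x,u)\|\le\phi(t)(1+\|x\|)$ for a.e. $t$ and all $x\in X$, $u\in U$;

(*iv*) $g_0$ is continuous and bounded below on bounded sets, and $\mathscr U\neq\emptyset$.

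### C. Alexandrov points and barriers

Let $V$ be continuous and convex on an open convex set $O\subset Y$.

*Definition 2.1:* A point $y\in O$ is an *Alexandrov point* of $V$ if $V$ is differentiable at $y$ and there is a symmetric $H\in\mathbb L(Y,Y^*)$ such that:

**(A1)** $R[V](y;d)\le C\|d\|^2$ for some $C$ and all small $d$;

**(A2)** $h^{-2}R[V](y;hd)\to\frac12\langle Hd,d\rangle$ as $h\to0^+$, for every $d\in Y$;

**(A3)** if $d\in Y$ and $p_h\in\partial_{\varepsilon_h}V(y+hd)$ with $\varepsilon_h=o(h^2)$, then $(p_h-V'(y))/h\to Hd$ in norm.

We then write $V''(y)=H$.

A $C^1$ function $\Phi$ on an open subset of $Y$ is *of class $\mathscr S$* if $\Phi'$ is locally Lipschitz and, for every $d$, the limit
$$\Phi''(z)d=\lim_{h\to0}\frac{\Phi'(z+hd)-\Phi'(z)}h$$
exists and is continuous in $z$, both in the norm of $Y^*$. The restrictions of $\Phi$ to finite dimensional affine subspaces are then $C^2$. Hence $\Phi''(z)$ is a bounded symmetric operator, and Taylor's formula holds along segments. Every $C^2$ function is of class $\mathscr S$. Set
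$$[\Phi](z)=\lim_{\rho\to0^+}\sup\big\{\langle\Phi''(z')d,d\rangle:\ z'\in B(z,\rho),\ \|d\|\le1\big\}.$$
This quantity is nonnegative, subadditive in $\Phi$ and upper semicontinuous in $z$.

*Definition 2.2:* A function $\Phi$ of class $\mathscr S$ near $y$ is a *barrier at $y$* if $V-\Phi$ has a local maximum at $y$.

In this case $V$ is differentiable at $y$ by (F1), $V'(y)=\Phi'(y)$, and convexity gives
$$\Phi''(y)\ge0. \tag{5}$$

Under (S), Lemma 5.1 provides a function $b:Y\to[0,1]$ of class $\mathscr S$, with $b'$ and $b''$ bounded, $b(0)=1$, and $b(\xi)=0$ for $\|\xi\|\ge1$. We fix it from now on.

## III. THE MAIN RESULTS

We begin with the improvement step. It is essential that the gain $\gamma$ depends neither on $\Phi$ nor on the point $y$.

*Proposition 3.1:* Assume (S). Let $e\in Y$ be a unit vector, $M\ge1$, $0<\delta\le1$ and $\Lambda>0$. There exists $\gamma=\gamma(e,M,\delta,\Lambda)\in(0,1)$ with the following property.

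Let $V$ be continuous and convex near $y$, and differentiable at $y$. Let $\Phi$ be of class $\mathscr S$, with $\Phi''\le M$, near $y$. Suppose that
$$R[V-\Phi](y;d)\le\gamma\|d\|^2\quad\text{for all small } d, \tag{6}$$
$$\liminf_{h\to0^+}h^{-2}R[V-\Phi](y;he)<-\delta. \tag{7}$$
Then there are $r>0$, points $z_n\to y$ and barriers $\Psi_n$ at $z_n$ such that
$$\langle(\Psi_n-\Phi)''(z_n)e,e\rangle+\Lambda[\Psi_n-\Phi](z_n)\le-\gamma, \tag{8}$$
$$R[V-\Phi](z_n;d)\le\delta\|d\|^2\quad\text{for }\|d\|\le r. \tag{9}$$

*Proof:* **Step 1: the constants.** Take $\ell\in Y^*$ with $\|\ell\|=\ell(e)=1$. Put $\pi\xi=\xi-\ell(\xi)e$ and $\eta=\delta/(104M)$, and define
$$\mathscr C=\{\xi:\ |\ell(\xi)|\le1,\ \|\pi\xi\|\le\eta\}\subset B(0,2),\qquad g(\xi)=\ell(\xi)+2b(\pi\xi/\eta)-2.$$
Then $g(0)=0$ and $g\le\ell$. Since $\pi e=0$,
$$\langle g'(\xi),e\rangle=1,\qquad\langle g''(\xi)e,e\rangle=0. \tag{10}$$
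Let $L\ge1$ be a bound for $\|g'\|$ and $\|g''\|$, and set
$$\kappa=\Lambda L+1,\qquad\rho=\min\Big\{\eta,\frac1{2L}\Big\},\qquad\sigma=\frac{\delta\rho^2}4.$$
Choose $\varepsilon>0$ so small that $\psi=\varepsilon\exp(\kappa g)$ satisfies $\psi,\|\psi'\|,\|\psi''\|\le\sigma$ on $\mathscr C$. In particular $\varepsilon\le\sigma$. We take $\gamma=\varepsilon/18$.

**Step 2: rescaling.** Fix $r>0$ such that (6) holds for $\|d\|\le2r$ and $\Phi''\le M$ on $B(y,2r)$. For $0<h\le r/2$, let
$$F_h(\xi)=h^{-2}R[V](y;h\xi),\qquad P_h(\xi)=h^{-2}R[\Phi](y;h\xi),\qquad w_h=P_h-F_h.$$
Thus $w_h(0)=0$ and
$$w_h(\xi)\ge-\gamma\|\xi\|^2\quad\text{if }h\|\xi\|\le2r. \tag{11}$$
We have $P_h(\xi)\le M\|\xi\|^2/2$ and $F_h\ge0$. So (11) gives $F_h\le14M$ and $P_h\ge-9$ on $B(0,3)$. By (F3), $F_h$ is $14M$-Lipschitz on $B(0,2)$. For $\|\xi\|\le2$ and $\|d\|=1$,
$$-9\le P_h(\xi+d)\le2M+\langle P_h'(\xi),d\rangle+M/2,$$
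whence $\|P_h'(\xi)\|\le12M$. Therefore $w_h$ is $26M$-Lipschitz on $B(0,2)$.

By (7), there are arbitrarily small $h$ with $w_h(e)>\delta$. For every such $h$,
$$w_h>\delta/2\quad\text{on }B(e,2\eta). \tag{12}$$
It suffices to construct, for each of them, a point $z\in B(y,2h)$ and a barrier $\Psi$ at $z$ satisfying (8) and (9).

**Step 3: a new contact point.** By Lemma 5.2, there is $\chi$ of class $\mathscr S$, with $|\chi|,\|\chi'\|,\|\chi''\|\le\gamma$, such that $w_h-\psi+\chi$ attains its minimum over $\mathscr C$ at some $\bar\xi$. Comparison with $\xi=0$ gives
$$w_h(\bar\xi)\le\psi(\bar\xi)-\varepsilon+2\gamma.$$
Since $w_h(\bar\xi)\ge-4\gamma$ by (11), we obtain
$$w_h(\bar\xi)\le\sigma,\qquad\psi(\bar\xi)\ge\varepsilon-6\gamma=\tfrac23\varepsilon=12\gamma. \tag{13}$$
The first inequality and (12) show that $\|\bar\xi-e\|>2\eta$, so $\ell(\bar\xi)<1-\eta$. The second gives $g(\bar\xi)>-1/2$, because $\kappa\ge1$ and $\log(2/3)>-1/2$.

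Every $\xi\in B(\bar\xi,\rho)$ therefore satisfies $\ell(\xi)<1$ and $g(\xi)>-1$. This forces $b(\pi\xi/\eta)>0$ and $\ell(\xi)>-1$. Hence $B(\bar\xi,\rho)\subset\mathscr C$.

Set $\Theta=\psi-\chi$, $z=y+h\bar\xi$ and
$$\Psi(z')=\Phi(z')-h^2\Theta\Big(\frac{z'-y}h\Big)+\langle V'(y)-\Phi'(y),z'\rangle.$$
The functions $(\Psi-V)(y+h\xi)$ and $h^2(w_h-\Theta)(\xi)$ differ by a constant. Thus $\Psi$ is a barrier at $z$, and $w_h'(\bar\xi)=\Theta'(\bar\xi)$.

**Step 4: proof of (8).** We have
$$(\Psi-\Phi)''(y+h\xi)=-\psi(\xi)\big(\kappa^2g'(\xi)\otimes g'(\xi)+\kappa g''(\xi)\big)+\chi''(\xi).$$
The rank one term is nonpositive. Together with (10), this yields
$$\langle(\Psi-\Phi)''(z)e,e\rangle\le-\kappa^2\psi(\bar\xi)+\gamma,\qquad[\Psi-\Phi](z)\le\kappa L\psi(\bar\xi)+\gamma.$$
The left side of (8) is therefore at most $-\kappa\psi(\bar\xi)+(1+\Lambda)\gamma$. By (13) and $\kappa\ge1+\Lambda$, this is at most $-\gamma$.

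**Step 5: proof of (9).** Let $h\|\xi\|\le r$, so that $h\|\bar\xi+\xi\|\le2r$. Then
$$h^{-2}R[V-\Phi](z;h\xi)=w_h(\bar\xi)-w_h(\bar\xi+\xi)+\langle\Theta'(\bar\xi),\xi\rangle.$$
If $\|\xi\|\le\rho$, the minimality of $\bar\xi$ bounds the right side by $-R[\Theta](\bar\xi;\xi)\le\sigma\|\xi\|^2\le\delta\|\xi\|^2$. If $\|\xi\|\ge\rho$, then (11) and (13) bound it by
$$\sigma+\gamma(2+\|\xi\|)^2+2\sigma\|\xi\|\le\frac{3\sigma+9\gamma}{\rho^2}\|\xi\|^2\le\delta\|\xi\|^2.\qquad\blacksquare$$

We can now prove the Alexandrov theorem.

*Theorem 3.1:* Assume (S), and let $V$ be continuous and convex on an open convex set $O\subset Y$. Then the Alexandrov points of $V$ are dense in $O$.

Moreover, if $\Phi$ is a barrier at $y_1$ and $\varepsilon>0$, there is an Alexandrov point $y\in B(y_1,\varepsilon)$ such that
$$0\le V''(y)\le\Phi''(y)+\varepsilon. \tag{14}$$

*Proof:* Let $B(a,\rho)\subset O$ be a ball on which $V$ is bounded. Apply Lemma 5.2 on this ball, with $\gamma=1$, to $-V-Nb((\cdot-a)/\rho)$. If $N>\operatorname{osc}V+2$, the minimum point is interior, and $V$ has a barrier there. So it is enough to prove the second statement. Shrinking $O$, we may suppose that $V$ is Lipschitz.

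Let $(e_k)$ be a sequence of unit vectors which is dense in the unit sphere and takes each of its values infinitely often.

**Step 1: the objects of the induction.** We construct points $y_k$, barriers $\Phi_k$ at $y_k$, and numbers $\delta_k>0$ and $0<s_k\le r_k$. On the ball $B_k=B(y_k,2r_k)\subset O$, the derivative $\Phi_k'$ will be Lipschitz and $V-\Phi_k$ will be maximal at $y_k$. For $z\in B(y_k,r_k)$ set
$$N_k(z)=\sup_{0<\|d\|\le r_k}\frac{R[V-\Phi_k](z;d)}{\|d\|^2},$$
with $N_k(z)=+\infty$ if $V$ is not differentiable at $z$. Define
$$\Gamma_k=\{z:\ \|z-y_k\|\le s_k,\ N_k(z)\le3\delta_k\},$$
$$\Gamma_k^\circ=\{z:\ \|z-y_k\|<s_k,\ N_k(z)<3\delta_k\}.$$
Then $y_k\in\Gamma_k^\circ$, and $\Gamma_k$ is closed by Lemma 5.3(*i*).

Start with $\Phi_1=\Phi$, $\delta_1=\frac12\min\{1,\varepsilon\}$ and sufficiently small $s_1=r_1\le\varepsilon$. Put $M=1+\sup_{B_1}\|\Phi_1''\|$.

**Step 2: the inductive step.** Given the objects of index $k$, let
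$$\Lambda_k=\frac{\langle\Phi_k''(y_k)e_k,e_k\rangle+1}{\delta_k},\qquad\gamma_k=\gamma(e_k,M,\delta_k,\Lambda_k),$$
$$E_k(z,\Psi)=\langle\Psi''(z)e_k,e_k\rangle+\Lambda_k[\Psi-\Phi_k](z),$$
$$m_k=\inf\{E_k(z,\Psi):\ z\in\Gamma_k^\circ,\ \Psi\text{ is a barrier at }z\}.$$
By (5) and comparison with $(y_k,\Phi_k)$, we have $0\le m_k\le\Lambda_k\delta_k-1$.

Choose $y_{k+1}\in\Gamma_k^\circ$ and a barrier $\Phi_{k+1}$ at $y_{k+1}$ with $E_k(y_{k+1},\Phi_{k+1})<m_k+\gamma_k$. Since $\gamma_k<1$, (5) gives $[\Phi_{k+1}-\Phi_k](y_{k+1})<\delta_k$. By upper semicontinuity, we can take $r_{k+1}\le r_k/2$ so small that the requirements of Step 1 hold, $B_{k+1}\subset B_k$, and
$$E_k(z,\Phi_{k+1})<m_k+\gamma_k,\qquad\Phi_{k+1}''(z)\le\Phi_k''(z)+\delta_k\qquad\text{for all }z\in B_{k+1}. \tag{15}$$

Set $\delta_{k+1}=\frac13\min\{\delta_k,\gamma_k\}$. If $z\in B(y_{k+1},r_{k+1})$ and $N_{k+1}(z)\le3\delta_{k+1}$, then (15) and Taylor's formula give
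$$R[V-\Phi_k](z;d)\le\big(3\delta_{k+1}+\tfrac12\delta_k\big)\|d\|^2\le2\delta_k\|d\|^2\quad\text{for }\|d\|\le r_{k+1}.$$
By Lemma 5.3(*ii*), applied at $y_{k+1}$, we can therefore choose $s_{k+1}\in(0,r_{k+1}]$ so that
$$\Gamma_{k+1}\subset\Gamma_k^\circ.$$

This completes the construction. We have $\sum_k\delta_k\le\frac32\delta_1<\min\{1,\varepsilon\}$, so $\Phi_k''\le M$ on $B_k$ for every $k$. The sets $\Gamma_k$ are nonempty, closed and nested, and their diameters tend to zero. Let $y$ be their common point. It belongs to every $\Gamma_k^\circ$. In particular, $V$ is differentiable at $y$ and
$$R[V-\Phi_k](y;d)\le3\delta_k\|d\|^2\quad\text{for }\|d\|\le r_k. \tag{16}$$
This implies (A1).

**Step 3: the lower estimate.** We claim that, for every $k$,
$$\liminf_{h\to0^+}h^{-2}R[V-\Phi_{k+1}](y;he_k)\ge-\delta_k. \tag{17}$$
Suppose not. Since $3\delta_{k+1}\le\gamma_k$, inequality (16) with index $k+1$ allows us to apply Proposition 3.1 to $\Phi_{k+1}$ at $y$. We obtain $r>0$, points $z_n\to y$ and barriers $\Psi_n$. We may suppose $r\le r_{k+1}/2$. For large $n$, (9) and (15) give
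$$R[V-\Phi_k](z_n;d)\le2\delta_k\|d\|^2\quad\text{for }\|d\|\le r.$$
As $y\in\Gamma_k^\circ$, Lemma 5.3(*ii*) shows that $z_n\in\Gamma_k^\circ$ for large $n$. But subadditivity of $[\,\cdot\,]$, (8) and (15) yield
$$E_k(z_n,\Psi_n)\le E_k(z_n,\Phi_{k+1})-\gamma_k<m_k.$$
This contradicts the definition of $m_k$ and proves (17).

**Step 4: the Hessian.** Let $H_k=\Phi_k''(y)$. By (15), (16) and the convexity of $V$,
$$H_{k+1}\le H_k+\delta_k,\qquad-6\delta_k\le H_k\le M.$$
Hence $\langle H_kd,d\rangle$ converges for every $d$. By polarization, there is a bounded symmetric $H$ with $\langle H_kd,d'\rangle\to\langle Hd,d'\rangle$ for all $d,d'$. It satisfies (14).

Put $F_h(d)=h^{-2}R[V](y;hd)$. Letting $h\to0^+$ and then $k\to\infty$ in (16), we get
$$\limsup_{h\to0^+}F_h(d)\le\tfrac12\langle Hd,d\rangle\quad\text{for every }d.$$
If $e$ is a value of the sequence $(e_k)$, then (17), taken along the indices with $e_k=e$, gives
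$$\liminf_{h\to0^+}F_h(e)\ge\tfrac12\langle He,e\rangle.$$
By (A1) and (F3), the functions $F_h$ are uniformly Lipschitz on the unit ball for small $h$. Density and homogeneity now give (A2).

**Step 5: subgradients.** Let $d$ and $p_h$ be as in (A3). By homogeneity we may suppose $\|d\|\le1$. Set $a_h=(p_h-V'(y))/h$. For fixed $k$, let $P_h(\xi)=h^{-2}R[\Phi_k](y;h\xi)$. Uniformly for $\|\xi\|\le1$, the subgradient inequality and (16) give
$$\begin{aligned}\langle a_h,\xi\rangle&\le F_h(d+\xi)-F_h(d)+o(1)\\&\le P_h(d+\xi)+12\delta_k-F_h(d)+o(1)\\&\le\langle P_h'(d),\xi\rangle+\tfrac M2\|\xi\|^2+\beta_k+o(1),\end{aligned}$$
where $\beta_k=12\delta_k+\frac12|\langle(H_k-H)d,d\rangle|\to0$. Moreover $P_h'(d)\to H_kd$ in norm. For large $k$ we may take the supremum over $\|\xi\|=\sqrt{\beta_k}$, and we find
$$\limsup_{h\to0^+}\|a_h-H_kd\|\le\big(\tfrac M2+1\big)\sqrt{\beta_k}.$$
Thus $(a_h)$ is Cauchy as $h\to0^+$, and its limit is the norm limit of $H_kd$. This limit must be $Hd$, which proves (A3). ■

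*Remark 3.1:* Standard examples, see [5], show that several stronger statements are false.

- For $1\le p<2$, the function $V(y)=\sum_i|y_i|^p$ on $\ell^p$ satisfies (A1) nowhere. Indeed, its second difference with step $h$ along the $i$-th basis vector tends to $2h^p$ as $i\to\infty$. So the conclusion of Theorem 3.1 holds in $\ell^p$, $1\le p<\infty$, exactly when $p\ge2$.
- On a nonseparable $\ell^2(\Gamma)$, the function $\|y^+\|^2$ satisfies (A2) nowhere, because every $y$ has a zero coordinate. On $\ell^2$, its expansion is nowhere uniform in the direction: the increment $d$ reversing the sign of the $i$-th coordinate produces an error $\|d\|^2/4$.
- The set of Alexandrov points may be Aronszajn null [17]. It may also be meagre. For $V(y)=\int_0^1|y|\,dt$ on $L^2(I)$, property (A1) forces $\operatorname{ess\,inf}|y|>0$.

The first consequence concerns the tangent sets used in [13].

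*Corollary 3.1:* Assume (S), and let $C\ne Y$ be closed and convex with nonempty interior. For every $y$ in a dense subset of $\partial C$, there are $n\in Y^*\setminus\{0\}$ and a bounded symmetric $H\ge0$ such that
$$T_C^{\flat(2)}(y,v)=\big\{w:\ \langle n,w\rangle+\tfrac12\langle Hv,v\rangle\le0\big\}\quad\text{whenever }\langle n,v\rangle=0.$$

*Proof:* Suppose $0\in\operatorname{int}C$, and let $V$ be the gauge of $C$. By Theorem 3.1 and homogeneity, its Alexandrov points are dense in $\partial C=\{V=1\}$. At such a point take $n=V'(y)$ and $H=V''(y)$; then $\langle n,y\rangle=1$. If $\langle n,v\rangle=0$, properties (A1), (A2) and (F3) give
$$V(y+hv+h^2w)=1+h^2\big(\langle n,w\rangle+\tfrac12\langle Hv,v\rangle\big)+o(h^2).$$
Near $y$, the distance to $C$ is bounded above and below by positive multiples of $(V-1)^+$. The formula follows. ■

We pass to nonconvex minimization by conjugacy, a classical device for second order quotients, see [5], [21]. Let $\mathscr A$ be a nonempty bounded subset of a separable Hilbert space $\mathscr H$, and let $G:\mathscr A\to\mathbb R$ be bounded below. Set
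$$G_c(u)=G(u)-\langle c,u\rangle,\qquad V(c)=-\inf_{\mathscr A}G_c.$$
The function $V$ is convex and Lipschitz on $\mathscr H$.

To a bounded symmetric operator $H\ge0$ on $\mathscr H$ we associate
$$q(v)=\sup_{d\in\mathscr H}\big(2\langle d,v\rangle-\langle Hd,d\rangle\big). \tag{18}$$
By the Riesz theorem, $q$ is finite exactly on the linear space $\mathscr E=H^{1/2}\mathscr H$. There it is a quadratic form, given by $q(H^{1/2}w)=\|w\|^2$ for $w\perp\ker H$.

*Proposition 3.2:* Let $c$ be an Alexandrov point of $V$. Put $\bar u=V'(c)$ and $H=V''(c)$, and define $q$ by (18). Then the following hold.

(*a*) There is $\alpha>0$ such that $G_c(u)\ge\inf G_c+\alpha\|u-\bar u\|^2$ for all $u\in\mathscr A$.

(*b*) If $h_n\to0^+$, $v_n\rightharpoonup v$ and $\bar u+h_nv_n\in\mathscr A$, then
$$\liminf_{n\to\infty}\frac{G_c(\bar u+h_nv_n)-\inf G_c}{h_n^2}\ge\frac12q(v).$$

(*c*) For every $v\in\mathscr E$ and every sequence $h_n\to0^+$, there are $v_n\to v$ in norm such that $\bar u+h_nv_n\in\mathscr A$ and the quotient in (*b*) converges to $\frac12q(v)$.

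(*d*) If $d\in\mathscr H$ and $u_h\in\mathscr A$ minimizes $G_{c+hd}$ up to an error $o(h^2)$, then $(u_h-\bar u)/h\to Hd$ in norm as $h\to0^+$.

*Proof:* Write $D(u)=G_c(u)-\inf G_c$. The definition of $V$ gives
$$R[V](c;d)=\sup_{u\in\mathscr A}\big(\langle d,u-\bar u\rangle-D(u)\big). \tag{19}$$
Since $V$ is Lipschitz, (A1) holds for all $d$ after enlarging $C$. Taking $d=(u-\bar u)/(2C)$ in (19), we obtain (*a*) with $\alpha=1/(4C)$.

In the situation of (*b*), (19) yields, for every $d$,
$$h_n^{-2}D(\bar u+h_nv_n)\ge\langle d,v_n\rangle-h_n^{-2}R[V](c;h_nd).$$
Pass to the limit using (A2), and take the supremum over $d$.

A point $u_h$ as in (*d*) belongs to $\partial_{\varepsilon_h}V(c+hd)$ with $\varepsilon_h=o(h^2)$. So (*d*) follows from (A3). Such points always exist, and they attain the supremum in (19), for the increment $hd$, up to $o(h^2)$. Hence
$$D(u_h)=h\langle d,u_h-\bar u\rangle-R[V](c;hd)+o(h^2)=\tfrac{h^2}2\langle Hd,d\rangle+o(h^2).$$
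Since $q(Hd)=\langle Hd,d\rangle$, this proves (*c*) for $v=Hd$.

Finally, let $v=H^{1/2}w$ with $w\perp\ker H$. Choose $d_j$ with $H^{1/2}d_j\to w$. Then $Hd_j\to v$ and $q(Hd_j)\to q(v)$. Letting $j=j(n)$ tend to infinity sufficiently slowly gives (*c*). ■

Properties (*b*) and (*c*) say that the second order quotients of the constrained problem converge to $q/2$ in the sense of Mosco. We call $q$ the *second variation*. It accounts for the curvature of all the constraints as well as for that of the cost.

*Theorem 3.2:* Assume (H). There is a dense set $\mathscr D\subset L^2(I,Z)$ such that, for every $c\in\mathscr D$, problem (3) has a unique solution $\bar u$, and (*a*)–(*d*) hold with $\mathscr A=\mathscr U$, $G_c=J_c$ and some bounded symmetric $H\ge0$. In particular,
$$\mathscr E\subset T^\flat_{\mathscr U}(\bar u),\qquad q(v)\ge2\alpha\|v\|^2\quad\text{for all }v. \tag{20}$$

Suppose in addition that $u_0\in\mathscr U$, $c_0\in L^2(I,Z)$ and $\alpha_0>0$ satisfy
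$$J_{c_0}(u)\ge J_{c_0}(u_0)+\alpha_0\|u-u_0\|^2\quad\text{for all }u\in\mathscr U.$$
Then, for every $\alpha_1\in(0,\alpha_0)$, one can choose $c\in\mathscr D$ with $(c,\bar u)$ arbitrarily close to $(c_0,u_0)$ and $q\ge2\alpha_1\|\cdot\|^2$.

*Proof:* By (H) and Gronwall's lemma, the trajectories of (1) are uniformly bounded, and for any two controls $u,u'$,
$$\|x_u-x_{u'}\|_\infty\le C\int_0^1\|f(t,x_u(t),u(t))-f(t,x_u(t),u'(t))\|\,dt.$$
The right side tends to zero as $u'\to u$ in $L^2(I,Z)$, by dominated convergence along a.e. convergent subsequences. Hence $\mathscr U$ is closed and bounded, and $J_0$ is continuous and bounded below on it.

Let $\mathscr D$ be the set of Alexandrov points of $V(c)=-\inf_{\mathscr U}J_c$. It is dense by Theorem 3.1, and Proposition 3.2 applies at each of its points. By (*a*), every minimizing sequence converges to $\bar u=V'(c)$. So $\bar u$ is admissible and is the unique solution. Statement (20) follows from (*a*) and (*c*).

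Under the additional hypothesis,
$$V(c_0+d)\le V(c_0)+\langle d,u_0\rangle+\frac{\|d\|^2}{4\alpha_0}\quad\text{for all }d.$$
The right side defines a barrier at $c_0$. By (14), there are $c\in\mathscr D$ arbitrarily close to $c_0$ with $H\le1/(2\alpha_1)$. Then (18) gives $q\ge2\alpha_1\|\cdot\|^2$. Finally, $V'(c)\to V'(c_0)=u_0$ as $c\to c_0$, by (F2). ■

The same proof applies when $\mathscr U$ is replaced by its intersection with $\{u:\|x_u-\bar x\|_\infty\le\varepsilon\}$, for an admissible trajectory $\bar x$. This is the localization used in [13].

## IV. APPLICATIONS TO CONTROLLED PDEs

*Example 4.1 (A sine-Gordon equation with fixed input power):* Let $\Omega\subset\mathbb R^N$ be a bounded domain, and consider
$$\partial_{tt}x-\Delta x+\sin x=u,\qquad\|u(t)\|_{L^2(\Omega)}=1\ \text{ for a.e. }t,$$
with Dirichlet boundary conditions and given initial data in $X=H_0^1(\Omega)\times L^2(\Omega)$. We impose, for every $t\in I$,
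$$|x(t,\cdot)|\le1\ \text{ a.e. in }\Omega,\qquad\|(x(t),\partial_tx(t))\|_X\le E_0,$$
and we assume that some control is admissible. For a fixed $x_D\in X$ and $\nu>0$, the cost is
$$\frac12\|(x(1),\partial_tx(1))-x_D\|_X^2+\frac\nu2\|u-u_D\|^2_{L^2(I\times\Omega)}.$$
Here the semigroup is not compact and $U$ is neither convex nor compact. For $N\ge2$, the set $K$ has empty interior.

Conditions (H) hold with $f(t,(x_1,x_2),u)=(0,u-\sin x_1)$. Up to a constant, the cost is $J_c$ with $c=\nu u_D$. By Theorem 3.2, for a dense set of reference controls $u_D$ there is a unique optimal control, with quadratic growth in $L^2$ and a coercive second variation.

*Example 4.2 (A heat equation with a variable target):* Consider the problem of [13, Example 4.1]. The system is a bilinear heat equation in $X=L^2(\Omega)$, subject to an energy constraint and an end point constraint, and the cost is $\frac12\|x(1)-x_D\|^2$. Assume that it is feasible.

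Let $\mathscr A\subset X$ be the bounded set of final states of admissible trajectories, and let $G(\xi)=\frac12\|\xi\|^2$. Up to a constant, the cost is $G_c$ with $c=x_D$. Theorem 3.1 and Proposition 3.2 give a dense set of targets for which the final states of every minimizing sequence converge to a single point $\bar\xi$, with quadratic growth in the final state. For such a target there is a bounded symmetric $H\ge0$ such that the final states of $o(h^2)$-optimal trajectories for the target $x_D+hd$ satisfy
$$x_h(1)=\bar\xi+hHd+o(h)\quad\text{in }L^2(\Omega).$$

Only the boundedness of $\mathscr A$ was used. Thus the metric projection onto any nonempty closed bounded subset of a separable Hilbert space is Gâteaux differentiable, in the sense of (*d*), on a dense set. In finite dimensions, differentiability almost everywhere is due to Asplund [3].

## V. APPENDIX

The first two lemmas are known in substance. They adapt to the class $\mathscr S$ the smoothing method of Fabian, Whitfield and Zizler [12] and the variational principle of Deville, Godefroy and Zizler [10].

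*Lemma 5.1:* Under (S), there is $b:Y\to[0,1]$ of class $\mathscr S$, with $b'$ and $b''$ bounded, $b(0)=1$, and $b(\xi)=0$ for $\|\xi\|\ge1$.

*Proof:* By translation, dilation and a change of sign, (S) gives a function $b_0$ with Lipschitz derivative, supported in $B(0,1/2)$ and positive on some $B(0,\rho)$, $0<\rho<1/2$. Let $(e_i)_{i\ge1}$ be dense in the unit sphere. Let $\zeta_i$ be independent real random variables with smooth densities supported in $[-2^{-i}\rho,2^{-i}\rho]$. Put
$$b_1(z)=\mathbb E\,b_0\Big(z+\sum_i\zeta_ie_i\Big).$$
Then $b_1(0)>0$, $b_1(z)=0$ for $\|z\|\ge1$, and $b_1'$ is bounded and Lipschitz.

If $d\in\operatorname{span}(e_1,\dots,e_m)$, a translation of $z$ by $hd$ can be transferred to the smooth joint density of $\zeta_1,\dots,\zeta_m$. Hence $(b_1'(z+hd)-b_1'(z))/h$ converges in norm, uniformly in $z$. These quotients are Lipschitz in $d$, uniformly in $z$ and $h$. They therefore converge uniformly in $z$ for every $d\in Y$, and $b_1$ is of class $\mathscr S$.

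Take $b=\tau\circ b_1$, where $\tau:\mathbb R\to[0,1]$ is smooth, $\tau(0)=0$ and $\tau(b_1(0))=1$. ■

*Lemma 5.2:* Assume (S). Let $C\subset Y$ be closed and nonempty, let $\varphi:C\to\mathbb R$ be continuous and bounded below, and let $\gamma>0$. There is $\chi$ of class $\mathscr S$ on $Y$, with $|\chi|,\|\chi'\|,\|\chi''\|\le\gamma$, such that $\varphi+\chi$ attains its minimum on $C$.

*Proof:* The functions of class $\mathscr S$ on $Y$ with finite norm $\sup(|\chi|+\|\chi'\|+\|\chi''\|)$ form a Banach space. Let $\mathscr O_n$ be the set of those $\chi$ for which some $z_n\in C$ satisfies
$$(\varphi+\chi)(z_n)<\inf\{(\varphi+\chi)(z):\ z\in C,\ \|z-z_n\|\ge1/n\}.$$
This set is open. It is also dense: if $z$ minimizes $\varphi+\chi$ up to $\varepsilon/2$, then $\chi-\varepsilon b(n(\cdot-z))\in\mathscr O_n$. By Baire's theorem, some $\chi$ of norm at most $\gamma$ lies in every $\mathscr O_n$.

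For $m\ge n$ we have $\|z_m-z_n\|<1/n$, since otherwise each of the two values of $\varphi+\chi$ would be smaller than the other. Let $\bar z=\lim z_n$. If $z\in C$ and $z\ne\bar z$, then $(\varphi+\chi)(z_n)<(\varphi+\chi)(z)$ for large $n$. So $\bar z$ is a minimum point. ■

*Lemma 5.3:* Let $V$ be convex and Lipschitz near $B(a,2r)$, and let $\Phi$ have a Lipschitz derivative on this ball. For $z\in B(a,r)$ put
$$N(z)=\sup_{0<\|d\|\le r}\frac{R[V-\Phi](z;d)}{\|d\|^2},$$
with $N(z)=+\infty$ where $V$ is not differentiable. Let $\theta\in\mathbb R$.

(*i*) The set $\{N\le\theta\}$ is closed.

(*ii*) Let $N(y)<\theta$, $\theta'<\theta$ and $0<\rho\le r$. Then $N(z)<\theta$ for every $z\in B(a,r)$ sufficiently close to $y$ at which $V$ is differentiable and
$$R[V-\Phi](z;d)\le\theta'\|d\|^2\quad\text{for }\|d\|\le\rho.$$

*Proof:* (*i*) Let $z_n\to z$ with $N(z_n)\le\theta$, and let $p$ be a weak-$*$ cluster point of the bounded sequence $V'(z_n)$. Passing to the limit, we get
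$$V(z+d)-V(z)-\langle p,d\rangle\le R[\Phi](z;d)+\theta\|d\|^2\quad\text{for }\|d\|\le r.$$
By (F1), $V$ is differentiable at $z$ and $p=V'(z)$. Hence $N(z)\le\theta$.

(*ii*) By (F2) and the Lipschitz assumptions, $R[V-\Phi](z;\cdot)\to R[V-\Phi](y;\cdot)$ uniformly on $B(0,r)$ as $z\to y$ through points of differentiability. So, for $z$ near $y$, the supremum of the quotient over $\rho\le\|d\|\le r$ is less than $\theta$. For $0<\|d\|\le\rho$, the quotient is at most $\theta'$. ■
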